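# L1-norm Ranking on Arbitrary Graphs: Minimax Optimality and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Introduction

Many ranking and imaging problems ask for scores on the nodes of a graph, given corrupted differences on its edges. The standard methods are least squares [2], Angular Embedding (AE) [3, 4] and L1-norm ranking [5]. Xiong, Cheng and Yao [1] compare the last two on the random graph $G(n,q)$, each comparison being exact with probability $p$. They place the transition of L1-ranking at $p\approx1/\sqrt{nq}$, up to a logarithm of $n$. Their evidence for its optimality is a lower bound in a different, discrete model. Their image experiment uses a graph of bounded degree, which their theory does not reach.

On general graphs, recovery of all the labels has been studied through spectral gaps and minimum cuts [6, 7, 8], under conditions that involve $\log n$. Recovery of single differences has been analysed on special graphs such as trees [9] and grids [10]. For finite groups, the information-percolation bound [11, 12] gives a necessary condition on every graph: bond percolation with parameter of order $p^2$ must connect the two nodes. Is this condition also sufficient, and how close does L1-ranking come to the best method?

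In this paper we study both questions on every finite connected graph, with exact inliers.

- For recovering all scores against outliers with random signs, L1-ranking is **exactly minimax**, for every graph and every $p$.
- In the discrete model with a fixed alphabet, the information-percolation bound for the worst pair of nodes is **tight up to a constant independent of the graph**. When the thresholds are small, the recovery threshold is therefore of the order of the square root of the percolation threshold.
- For real scores and the worst pair, L1-ranking obeys the same law up to a factor of order $\sqrt{\log(1/p)}$, with no dependence on $n$. It needs this factor on some graphs. Against the least favourable outliers, no method beats the law by more than a constant.

The closest earlier result is that of Easo, Severo and Tassion [13], who show that uniform percolation implies an exponential bound on the number of minimal cutsets. With a Peierls argument this gives recovery for $p$ near 1, and their proof can be adapted to give the order in Theorem 2 below. Counting exact cuts loses a logarithm even on the complete graph, so it cannot give Theorem 4. We count approximate cuts instead, and generate them with an online learning algorithm.

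## L1-norm ranking vs. percolation

Let $G=(V,E)$ be a finite connected graph with $n\ge2$ nodes. Parallel edges are allowed. For an edge $e=(i,j)$ put $\nabla\theta_e=\theta_i-\theta_j$. We observe
$$x_e=\nabla\theta_e+z_e,$$
and reversing an edge changes the sign of all three terms. Scores are defined up to a common shift. L1-ranking solves
$$\min_\theta\ \sum_{e\in E}|\nabla\theta_e-x_e|. \tag{1}$$
To break ties, fix $\theta_o=0$ at one node $o$ and take the lexicographically smallest minimizer. This takes polynomial time.

**Balanced Perturbation Models.** Let $0<p<1$. A model is *balanced* if the signs of the $z_e$ are independent, with
$$P(z_e=0)=p,\qquad P(z_e>0)=P(z_e<0)=(1-p)/2 .$$
The magnitudes are arbitrary and may be chosen after seeing the signs. The uniform outliers of [1] are one example. Another is the *geometric model*, in which the $z_e$ are independent integers with
$$P(z_e=j)=p\rho^{|j|},\qquad \rho=\frac{1-p}{1+p}.$$

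**Discrete Model.** Here scores and comparisons lie in $\mathbb Z_N$. Independently on each edge, $z_e=0$ with probability $p$, and otherwise $z_e$ is uniform on $\mathbb Z_N$.

In both settings we measure the strength of a comparison by
$$I(p)=-\tfrac12\log(1-p^2),$$
which is asymptotic to $p^2/2$ as $p\to0$. With $b=\operatorname{artanh}p$, concavity of $\tanh$ gives
$$I(p)=\log\cosh b\ge pb/2. \tag{2}$$

**Percolation Threshold.** Percolation at rate $t$ keeps each edge independently with probability $1-e^{-t}$. Let $t^*=t^*(G)$ be the least rate at which each pair of nodes is connected with probability at least $3/4$.

Likewise, an estimator *recovers every pair* if, for each $\theta$ and each $u,v$, it returns $\theta_u-\theta_v$ exactly with probability at least $3/4$.

## A Theory of Recovery on Arbitrary Graphs

**Theorem 1 [Exact Optimality]** For a coset $c\in\mathbb Z^E/\nabla\mathbb Z^V$, let $\|c\|$ be the least $\ell_1$-norm of its elements, and put
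$$\pi(G,p)=p^{|E|}\sum_c\rho^{\|c\|}.$$

(a) In every balanced model, L1-ranking recovers all scores with probability exactly $\pi(G,p)$.

(b) In the geometric model, no estimator recovers all scores with worst-case (over $\theta$) probability larger than $\pi(G,p)$.

(c) Let a deterministic estimator satisfy $\hat\theta(x+\nabla\varphi)=\hat\theta(x)+\varphi$. Suppose it succeeds with probability at least $\pi(G,p)$ in every balanced model with i.i.d. symmetric errors. Then it solves (1) for every $x\in\mathbb Q^E$.

**Remark 1** Thus L1-ranking is minimax over symmetric outlier laws at every sample size, and is essentially the only equivariant rule that is. For one particular law, such as the uniform one, another method may do better.

**Theorem 2 [Upper Bound]** In any balanced model, suppose that
$$I(p)\ge128\,t^*\log(32/p).$$
Then for each pair $u,v$, with probability at least $1-4\exp(-I(p)/16t^*)$, every minimizer of (1) returns $\theta_u-\theta_v$ exactly.

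**Theorem 3 [Lower Bound]** If some estimator recovers every pair in the geometric model, then $I(p)\ge t^*/1600$.

**Remark 2** Suppose any method recovers every pair against all symmetric outliers at a small inlier rate $p_0$. By these two theorems, L1-ranking does so at $p=Cp_0\sqrt{\log(1/p_0)}$, with $C$ absolute. The last section shows that the logarithm in Theorem 2 cannot be removed. We do not determine whether another estimator avoids it for real scores.

**Theorem 4 [Square-Root Law]** For each $N\ge2$ there are constants $c_N,C_N>0$ such that the following holds in the discrete model on every $G$.

(a) If $I(p)\ge C_Nt^*$, there is an estimator that errs on each difference with probability at most $2N\exp(-c_NI(p)/t^*)\le1/4$.

(b) If $I(p)<c_Nt^*$, no estimator recovers every pair.

**Remark 3** Part (b) is a form of the bound of [11, 12], and part (a) is its converse. The estimator in (a) is not claimed to be efficient. No constants have been optimized.

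## Proofs

**Proof of Theorem 1.** The use of a least favourable law follows Huber's treatment of a single location parameter [14].

Write $h=\hat\theta-\theta$, with $h_o=0$. The objective $\sum_e|\nabla h_e-z_e|$ is convex. Near $h=0$ it equals a constant plus
$$\sum_{z_e=0}|\nabla h_e|-\sum_{z_e\ne0}\operatorname{sign}(z_e)\nabla h_e .$$
Whether $h$ precedes $0$ lexicographically is unchanged by positive scaling. So the event of success depends only on the signs, and it suffices to compute its probability in the geometric model.

At the lexicographically smallest minimizer, the edges with zero residual connect $V$. Otherwise a component not containing $o$ could be shifted slightly in either direction. The cost is linear in that shift, hence constant, and the downward shift would give a smaller minimizer. Integer data therefore give an integer solution.

By equivariance, each coset contains exactly one $z$ on which the method succeeds, and this $z$ has minimal norm. Its probability is $p^{|E|}\rho^{\|c\|}$, which proves (a).

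For (b), draw $\theta$ uniformly from $Q=\{1,\dots,M\}^{V\setminus\{o\}}$. Fix a finite set $Z$ of error vectors with probability at least $1-\varepsilon$. Any estimator has average success probability at most
$$\varepsilon+\frac1{|Q|}\sum_{x\in\nabla Q+Z}\ \max_{\theta\in\mathbb Z^V}P(z=x-\nabla\theta).$$
The set $\nabla Q+Z$ meets a fixed finite number of cosets. In each it is a union of finitely many fixed translates of $\nabla Q$, so it has $(1+o(1))|Q|$ points there as $M\to\infty$. The limit superior is at most $\varepsilon+\pi(G,p)$, which proves (b).

For (c), use the geometric model scaled by $1/k$, where $k$ is a positive integer. An equivariant estimator succeeds on at most one error vector in each coset. To reach $\pi(G,p)$, it must succeed on a vector of minimal norm in every coset. So it solves (1) on $k^{-1}\mathbb Z^E$ for every $k$. ∎

**A dimension for cuts.** Write $\partial S$ for the set of edges between $S$ and $V\setminus S$.

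A family $\mathcal F$ of subsets of $V$ *shatters a tree of depth $d$* if there are nodes $a_i=a_i(y_1,\dots,y_{i-1})$ and sets $S_y\in\mathcal F$, for $y\in\{0,1\}^d$, such that $a_i\in S_y$ exactly when $y_i=1$. The largest such $d$ is the Littlestone dimension $\dim\mathcal F$ [15]. The empty family has dimension $-1$. Let $A=A(G)$ be the least number such that
$$\dim\{S:\ o\in S,\ |\partial S|\le k\}\le Ak\qquad\text{for all }o\in V,\ k\ge0 .$$
If $T$ is a nonempty proper subset of $V$, then $\{T,V\}$ has dimension 1. Hence
$$|\partial T|\ge1/A. \tag{3}$$

**Lemma 1**

(i) Let $(P_S)_{S\subset V}$ be laws of an observation with $\mathrm{KL}(P_S\|P_\emptyset)\le J|\partial S|$. Suppose that for each pair of nodes some rule decides whether $S$ separates them, and is correct with probability at least $3/4$ under every $P_S$. Then $A\le8J$.

(ii) $A\le4t^*$.

**Proof.** Take a tree of depth $d$ shattered by sets with $o\in S_y$ and $|\partial S_y|\le k$. Let $y$ be uniform and put $S=S_y$. Suppose the law of an observation $X$ given $y$ is always within divergence $Jk$ of one fixed law. Then the mutual information of $X$ and $y$ is at most $Jk$, so
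$$d\log2\le Jk+\sum_{i=1}^dH(y_i\mid X,y_1,\dots,y_{i-1}). \tag{4}$$

(i) Let $X\sim P_S$. The earlier bits determine $a_i$, and the rule for $(a_i,o)$ predicts $y_i$ with error at most $1/4$. By Fano's inequality, each entropy in (4) is at most the binary entropy of $1/4$, which is less than $\log2-1/8$. Hence $d\le8Jk$.

(ii) Let $\omega$ be percolation at rate $t^*$, independent of $y$, and put $X=\omega\setminus\partial S$. Given $y$, its divergence from the law of $\omega$ is $t^*|\partial S|$. So (4) holds with $J=t^*$.

Call $i$ *new* if the $X$-cluster of $a_i$ contains none of $o,a_1,\dots,a_{i-1}$. Each $X$-cluster lies inside $S$ or outside it. Thus $y_i$ is determined by $X$ and the earlier bits unless $i$ is new.

The expected number of $i$ with $a_i$ not connected to $o$ in $\omega$ is at most $d/4$. Deleting $\omega\cap\partial S$ splits the $\omega$-cluster of $o$ into at most $|\omega\cap\partial S|+1$ pieces, one of which contains $o$. So at most $|\omega\cap\partial S|$ other indices are new, and this number has mean at most $t^*k$. Now (4) gives
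$$d\log2\le t^*k+(d/4+t^*k)\log2,$$
whence $d\le4t^*k$. ∎

**Approximate cuts.** Fix distinct nodes $u,v$ and $0<\eta<1$. Call a set *separating* if it contains $u$ but not $v$. For separating $S$ and $T$, say that $T$ *approximates* $S$ if, for all but at most $\eta|\partial T|$ edges of $\partial T$, the endpoint in $T$ lies in $S$ and the other endpoint lies outside $S$. The cut $\partial S$ may be much larger than $\partial T$.

**Lemma 2** Put $B=8A\log(4/\eta)$. There are weights $w(T)\ge0$ on separating sets such that
$$\sum_{T\text{ approximates }S}w(T)\ge1\quad\text{for every separating }S,\qquad\sum_Tw(T)e^{-B|\partial T|}\le2 .$$

The proof runs Littlestone's algorithm [15] and guesses its mistakes, a device also used in [16]. Mistake bounds in terms of cut size appear in [17], and approximate contours in [18]. Here the mistakes are guessed on the boundary of the current prediction, and the mistake bound is applied to that prediction itself.

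**Proof.** A *history* $\sigma$ is a list of distinct nodes labelled "in" or "out", starting with $u$ in and $v$ out. Let $j(\sigma)$ be the least $j\ge0$ for which the family
$$\{S:\ S\text{ agrees with }\sigma,\ |\partial S|\le2^j/A\}$$
is nonempty, and call this family $\mathcal F(\sigma)$. Its dimension is at most $2^{j(\sigma)}$.

Each node $a$ splits $\mathcal F(\sigma)$ into the sets that contain $a$ and those that do not. Put $a$ in $T(\sigma)$ if the first part has dimension at least that of the second. Then $T(\sigma)$ agrees with $\sigma$, and in particular it is separating.

A *correction* appends an unlabelled node $a$ to $\sigma$, with the label opposite to the one given by $T(\sigma)$. The two parts defined by $a$ cannot both have dimension $\dim\mathcal F(\sigma)$, since their trees could be joined under a root $a$. So a correction either lowers the dimension at the same level $j$, or raises $j$. At most $2^j+1$ successive corrections start from level $j$. A history reached by $m$ corrections therefore has $m\le2^{j(\sigma)+2}$.

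We also have $|\partial T(\sigma)|\ge2^{j(\sigma)-1}/A$. For $j(\sigma)=0$ this follows from (3). Otherwise it follows from the minimality of $j(\sigma)$, because $T(\sigma)$ agrees with $\sigma$. Hence
$$m\le8A\,|\partial T(\sigma)|. \tag{5}$$

Build a finite tree of histories. Its root is the initial history, with weight 1. For each edge of $\partial T(\sigma)$ and each unlabelled endpoint $a$ of that edge, give $\sigma$ one child, the correction at $a$. The weight of a child is the weight of $\sigma$ divided by $\eta|\partial T(\sigma)|$. Let $w(T)$ be the total weight of the tree nodes with $T(\sigma)=T$.

The total weight at depth $m$ is at most $(2/\eta)^m$. By (5),
$$\sum_Tw(T)e^{-B|\partial T|}\le\sum_{m\ge0}(2/\eta)^m(\eta/4)^m=2 .$$

Now fix a separating $S$. Suppose $S$ agrees with $\sigma$ but $T(\sigma)$ does not approximate $S$. Then more than $\eta|\partial T(\sigma)|$ boundary edges have an endpoint on which $T(\sigma)$ and $S$ differ. Such an endpoint is unlabelled, and the correction there agrees with $S$. So the children that agree with $S$ weigh at least as much in total as $\sigma$.

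Start at the root, and keep replacing such a history by these children. The process ends with distinct tree nodes of total weight at least 1, all of whose predictions approximate $S$. ∎

We use the lemma as a union bound. Let $F$ and $F_T$ be events. Suppose that on $F$ there is a separating $S$ such that $F_T$ holds for every $T$ approximating $S$. Then $\mathbf 1_F\le\sum_Tw(T)\mathbf 1_{F_T}$. If $P(F_T)\le Ke^{-\gamma|\partial T|}$ for all $T$, with $\gamma\ge B$, then (3) gives
$$P(F)\le2K\,e^{-(\gamma-B)/A}. \tag{6}$$

**Lemma 3** $t^*\le50A$.

**Proof.** Let $t=50A$, and draw $S\subset V$ from the Ising measure proportional to $e^{-t|\partial S|}$. Let $F$ be the event that exactly one of $u,v$ lies in $S$. On $F$, either $S$ or its complement is separating.

Take $\eta=1/4$, and let $F_T$ be the event that at least $3/4$ of $\partial T$ lies in $\partial S$. On $F_T$, the bijection $S\mapsto S\triangle T$ lowers $|\partial S|$ by at least $|\partial T|/2$. Hence $P(F_T)\le e^{-t|\partial T|/2}$, and (6) gives
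$$P(F)\le2e^{-(25-8\log16)}<1/8 .$$

The spin correlation $1-2P(F)$ equals the probability that $u$ and $v$ are connected in the random-cluster model with edge parameter $1-e^{-t}$ and cluster weight 2. That model is stochastically dominated by percolation at rate $t$ [19, Theorems 1.16 and 3.21]. So percolation connects $u$ and $v$ with probability at least $3/4$. ∎

**Proof of Theorem 2.** Let $F$ be the event that some minimizer has error $h=\hat\theta-\theta$ with $h_u>h_v$. On $F$, put $S=\{a:h_a\ge h_u\}$. Take $\eta=p/8$.

For a separating $T$, let $k=|\partial T|$ and orient $\partial T$ out of $T$. Put $\epsilon_e=1$ if $z_e\le0$, and $\epsilon_e=-1$ otherwise. These variables are independent with mean $p$.

Suppose $T$ approximates $S$, and lower $h$ on $T$ by a small $\delta>0$. Each term $|\nabla h_e-z_e|$ with $e\in\partial T$ grows by at most $\delta$. It falls by $\delta$ if $\nabla h_e>0$ and $z_e\le0$. All but $\eta k$ of these edges have $\nabla h_e>0$. Optimality therefore forces
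$$F_T:\qquad\sum_{e\in\partial T}\epsilon_e\le2\eta k .$$
Since $Ee^{-b\epsilon_e}=e^{-I(p)}$, Markov's inequality and (2) give
$$P(F_T)\le e^{(pb/4-I(p))k}\le e^{-I(p)k/2}.$$
By Lemma 1(ii) and the hypothesis, $B\le32t^*\log(32/p)\le I(p)/4$. So (6) gives $P(F)\le2\exp(-I(p)/16t^*)$. Exchanging $u$ and $v$ completes the proof. ∎

**Proof of Theorem 3.** Let $P_S$ be the law of the data when $\theta=\mathbf 1_S$. As $\rho=e^{-2b}$, shifting one geometric error by $\pm1$ costs divergence
$$2b\,E(|z-1|-|z|)=2bp\le4I(p).$$
Lemma 1(i) gives $A\le32I(p)$, and Lemma 3 gives $t^*\le1600I(p)$. ∎

**Proof of Theorem 4.** For (b), again take $\theta=\mathbf 1_S$. The divergence per edge of $\partial S$ is $p\log(1+Np/(1-p))=O_N(I(p))$. Apply Lemmas 1(i) and 3.

For (a), write $h=\hat\theta-\theta$ and let $F=\{h_u\ne h_v\}$. Put $S=\{a:h_a=h_u\}$ and $\eta=1/(2N)$. Orient $\partial T$ out of $T$, with $k=|\partial T|$. For $s\in\mathbb Z_N$, let $n_s(h)$ count the edges of $\partial T$ with $\nabla h_e=s$.

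If $T$ approximates $S$, then $n_0(h)\le k/(2N)$. By the pigeonhole principle, $h$ belongs for some $s\ne0$ to
$$\mathcal A_s=\{h:\ n_0(h)\le k/(2N),\ n_s(h)\ge k/N\}.$$
Let $F_T=\{h\in\bigcup_{s\ne0}\mathcal A_s\}$. The bijection $h\mapsto h-s\mathbf 1_T$ changes gradients only on $\partial T$. On $\mathcal A_s$ it raises $n_0$ by at least $k/(2N)$.

*Case $1-p>2^{-8N}$.* Put $\beta=p/(2N)$, and draw $\hat\theta$ with probability proportional to $\exp(\beta\,\#\{e:\nabla\hat\theta_e=x_e\})$. Given the data, $h$ has law
$$\mu(h)\propto\exp\Big(\beta\sum_e\mathbf 1[z_e=\nabla h_e]\Big).$$
Define $\nu$ by replacing each indicator with $e\in\partial T$ by its mean, $p\mathbf 1[\nabla h_e=0]+(1-p)/N$. Then $\nu$ is independent of the errors on $\partial T$. The bijection above gives
$$\nu(\mathcal A_s)\le e^{-\beta pk/(2N)} .$$
Let $g(h)$ be the sum over $\partial T$ of the indicators minus their means. By Jensen's inequality applied to the denominator,
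$$\mu(\mathcal A_s)=\frac{\nu(\mathbf 1_{\mathcal A_s}e^{\beta g})}{\nu(e^{\beta g})}\le\sum_{h\in\mathcal A_s}\sum_{h'}\nu(h)\nu(h')\,e^{\beta(g(h)-g(h'))}.$$
For fixed $h,h'$, the difference $g(h)-g(h')$ is a sum of $k$ independent centred variables, each ranging over an interval of length 2. Hoeffding's lemma bounds the mean of the exponential by $e^{\beta^2k/2}$. Therefore
$$P(F_T)\le N\exp\Big(-\frac{\beta pk}{2N}+\frac{\beta^2k}{2}\Big)=N\exp\Big(-\frac{p^2k}{8N^2}\Big).$$
In this case $I(p)=O_N(p^2)$.

*Case $1-p\le2^{-8N}$.* Let $\hat\theta$ maximize the number of satisfied comparisons. Let $Y$ count the edges of $\partial T$ with $z_e\ne0$. On $\mathcal A_s$, the bijection raises the number of satisfied comparisons by at least $k/(2N)-2Y$. So $F_T$ forces $Y\ge k/(4N)$, and
$$P(F_T)\le2^k(1-p)^{k/(4N)}\le(1-p)^{k/(8N)}\le e^{-I(p)k/(4N)}.$$

In both cases $P(F_T)\le Ne^{-c'_NI(p)k}$ for some $c'_N>0$. Also $B\le32t^*\log(8N)$. For $C_N$ large enough, (6) and $A\le4t^*$ prove (a). ∎

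## Examples

**Expanders.** Let $R$ be the largest effective resistance between two nodes. Observe $\nabla\mathbf 1_S$ in independent Gaussian noise of variance $1/(16R)$. Least squares estimates each difference with variance at most $1/16$. By Chebyshev's inequality, Lemma 1(i) applies with $J=8R$. Lemma 3 then gives, on every graph,
$$t^*\le3200\,R .$$
A $d$-regular graph with normalized spectral gap bounded below has $R=O(1/d)$. The isolation probability of a node shows $t^*\ge1/d$. So $t^*\asymp1/d$, and for large $d$ the discrete threshold is of order $1/\sqrt d$, whatever the value of $n$.

**The Logarithm in Theorem 2.** Take nodes $o,v,w_1,\dots,w_D$. Join each $w_i$ to $o$ by $D$ edges and to $v$ by one edge. Then $t^*=O(1/D)$. Let the outliers equal $10$ or $-1/10$ on the edges $(w_i,o)$, and $\pm1$ on the edges $(v,w_i)$. Let $p\to0$ with $D=\lfloor cp^{-2}\log(1/p)\rfloor$, where $c$ is a small constant. Then $I(p)/t^*$ is at least of order $\log(1/p)$.

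Normalize $h_o=0$. Every minimizer has $h_{w_i}\ge-1/10$. It has $h_{w_i}\ge10$ if more than $(D+1)/2$ of the errors on the edges $(w_i,o)$ equal $10$. By the usual binomial estimate, this event has probability $\kappa\ge e^{-Cp^2D}\ge\sqrt p$.

If $h_v=0$, raising $h_v$ lowers the cost of $(v,w_i)$ whenever this event holds or the error on $(v,w_i)$ is $+1$. That happens independently for each $i$, with probability $(1-p)/2+\kappa(1+p)/2$. Since $\kappa\gg p+D^{-1/2}$, it happens for a strict majority with probability tending to 1. In that case no minimizer recovers $\theta_v-\theta_o$.

**Image Reconstruction.** On an $\ell\times\ell$ torus, join pixels within sup-distance $r$. The experiment in [1] uses a $5\times5$ window, that is, $r=2$. The classical planar Peierls argument bounds $t^*$ by a constant independent of $\ell$. By Theorem 2, for each $\varepsilon>0$ there is a $p<1$ at which L1-ranking exactly recovers an expected fraction $1-\varepsilon$ of the pixels, relative to a reference pixel, at every image size.

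By the correlation criterion of [1], AE tolerates no fixed outlier rate on these graphs. Fix $r$, $p<1$ and outliers uniform on $(-L,L)$. Let $H_{ij}=e^{\sqrt{-1}x_{ij}}$ on edges, and let $v_1$ be a unit eigenvector whose eigenvalue has maximal modulus. Let $\zeta=n^{-1/2}(e^{\sqrt{-1}\theta_i})_i$. Then $|\langle v_1,\zeta\rangle|\to0$ in probability as $\ell\to\infty$, by the following argument of Lifshitz type.

Let $\Delta$ be the degree. Outlier-free boxes of any fixed size occur with probability tending to 1, so $\|H\|\to\Delta$. Also
$$|\langle v_1,\zeta\rangle|^2\,\|H\|^{2k}\le\langle\zeta,H^{2k}\zeta\rangle .$$
Put $\alpha=\sup_{j\in\mathbb Z\setminus\{0\}}|Ee^{\sqrt{-1}jz}|<1$. A walk whose endpoints are at graph distance $m$ has a nonzero net number of crossings on at least $m$ edges. Expanding over walks gives
$$\Delta^{-2k}E\langle\zeta,H^{2k}\zeta\rangle\le E\,\alpha^{m_{2k}},$$
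where $m_{2k}$ is the distance between the ends of a $2k$-step random walk. The right side tends to 0 as $\ell\to\infty$ and then $k\to\infty$.

So the agreement between the two methods reported in [1] for random graphs does not extend to large images. This statement concerns the eigenvector itself. We make no claim about its entrywise normalization.
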